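# Minimax nonparametric hypothesis testing for small errors of both types: a nonasymptotic Hoeffding theorem

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G10, 62G20, 62C20, 62L10.

*Key words and phrases.* Minimax hypothesis testing, nonparametric signal detection, error exponents, information projection, log-concave measures.

**Abstract.** Under the Gaussian sequence model we test $H_0: v=0$ against $H_1: v\in V$, where $V\subset l^2$ is an arbitrary set. We show that one convex extreme problem determines the whole minimax trade-off between the two error probabilities, up to a factor logarithmic in them. Let $H_V(b)$ be the least Kullback–Leibler divergence from the null of a mixture of measures, each within divergence $b$ of some alternative. If $a\le H_V(b)$, then some test has errors at most $e^{-a}$ and $e^{-b}$. If $a\ge H_V(b)$, then no test lowers both of these values by a factor larger than $32(2+\min(a,\sqrt b))$. No asymptotics or restrictions on the dimension are involved. With $b$ in place of $\sqrt b$, the theorem also holds in exponential families with log-concave densities.

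In the Gaussian model, when one error tends to zero and both stay away from one, we deduce the exact separation constant for every ellipsoid. In the same regime, for any $V$, interchanging the errors changes the required observation time by a factor of at most $2+o(1)$, and 2 is best possible. When both errors tend to zero, we find the minimax expected durations of sequential tests to first order.

## 1 Introduction

### 1.1 Model

We observe
$$X=v+\xi,\qquad v\in l^2, \tag{1.1}$$
where the coordinates $\xi_i$ are independent standard Gaussian variables. The white noise model takes this form in any orthonormal basis. We write $P_v$ and $E_v$ for the law of $X$ and the corresponding expectation, and $\Phi$ for the standard Gaussian distribution function.

For a nonempty set $V\subset l^2$ we test $H_0:v=0$ against $H_1:v\in V$. The errors of a randomized test $\psi$ are
$$\alpha(\psi)=E_0\psi,\qquad \beta(\psi,V)=\sup_{v\in V}E_v(1-\psi).$$
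A pair $(\alpha,\beta)$ is called *attainable for* $V$ if some test has $\alpha(\psi)\le\alpha$ and $\beta(\psi,V)\le\beta$. For such a pair we write
$$a=\log\alpha^{-1},\qquad b=\log\beta^{-1}.$$

The set of tests is weak\* compact in $L_\infty(P_0)$. Hence a pair is attainable for $V$ if and only if it is attainable for every finite subset of $V$. An attainable pair remains attainable for $\lambda V$ with $\lambda>1$, because the statistician can add noise. The *critical amplitude* is
$$\lambda(V,\alpha,\beta)=\inf\{\lambda>0:(\alpha,\beta)\text{ is attainable for }\lambda V\}.$$
Its square is the observation time needed to attain $(\alpha,\beta)$.

### 1.2 The problem of interest

Ingster and Suslina [15] studied ellipsoids with a ball removed as $\alpha\to0$. In the Euclidean case they found that the answer is governed by a minimal Kullback–Leibler divergence. They evaluate the type II error up to an additive $o(1)$, so its size is not determined once it is also small. We ask which pairs $(\alpha,\beta)$ are attainable when both errors may be arbitrarily small and $V$ has no structure.

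Let $K(Q,P)=E_Q\log(dQ/dP)$, with $K(Q,P)=\infty$ unless $Q\ll P$. For $b\ge0$ consider the extreme problem
$$H_V(b)=\inf K\Big(\sum_j\pi_jQ_j,\;P_0\Big)\quad\text{subject to}\quad v_j\in V,\ \ K(Q_j,P_{v_j})\le b\ \text{ for every }j. \tag{1.2}$$
The infimum is over finite collections of signals $v_j$, probability measures $Q_j$ and probability weights $\pi_j$. Thus we surround each alternative by a Kullback–Leibler ball, take the convex hull of these balls, and measure its distance to the null.

Our main result is that the curve $a=H_V(b)$ is the boundary of the attainable region, up to a shift of order $\log(2+\min(a,b))$ in each coordinate. To bound two very small probabilities from below, it is therefore enough to bound the expectations of log-likelihood ratios in (1.2).

Results of this kind usually need a law of large numbers for the log-likelihood ratio, and none is available for a general $V$. We show instead that, for finite $V$, the extreme measures $Q_j$ in (1.2) are log-concave. This forces the log-likelihood ratios to lie near their means with a probability that is not too small.

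### 1.3 Structure of the paper

Section 2 reviews earlier work and Section 3 states the results. Section 4 studies problem (1.2) and its reduced form for ellipsoids. The theorems are proved in Section 5.

## 2 Previous results

### 2.1 Small type I errors

Consider the Sobolev alternative
$$\Big\{v:\ \sum_i v_i^2\ge\rho^2,\ \ \sum_i i^{2\sigma}v_i^2\le R^2\Big\}. \tag{2.1}$$
For fixed $\alpha$ its sharp asymptotics are due to Ermakov [9]; see [14] for the general theory. Let $\alpha\to0$ and $a=o(R^{2/(2\sigma+1)})$. By [15, Theorem 3.1], the minimax type II error is $\Phi(\sqrt{2a}-\sqrt{2k})+o(1)$, where $k$ is the minimum of
$$\tfrac12\sum_i\big(z_i^2-\log(1+z_i^2)\big) \tag{2.2}$$
over $z$ in the set (2.1). The same paper treats smaller $\alpha$ and $l^\infty$-separation. Its Remark 5.3 identifies $k$ with the least divergence from $P_0$ of product mixtures that satisfy the constraints on average. That remark is the starting point for (1.2).

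### 2.2 Two small errors in nonparametric problems

Ermakov [10] studied signal detection with both errors in the zone of moderate deviations, where tests of $\chi^2$ type are optimal. Kim [16] found separation rates, up to constant factors, for prescribed $\alpha$ and $\beta$ in several problems, including (2.1). He also raised the question of how differently the two errors can act.

For convex $V$ the problem reduces to the nearest signal [5]. For combinatorial alternatives, the Bhattacharyya affinity determines the Bayes risk up to a factor 2 in the exponent [1, Section 3].

### 2.3 Error exponents

For $n\to\infty$ independent observations and fixed simple hypotheses $P_0,P_1$, the optimal exponents per observation satisfy
$$a=\inf\{K(Q,P_0):K(Q,P_1)\le b\}.$$
This goes back to Chernoff [6] and Hoeffding [13]; see also [3]. On a fixed finite alphabet, composite alternatives are handled by minimizing over $P_1$. That rule fails in nonparametric problems, where a mixture can be far closer to $P_0$ than any single alternative.

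Our upper bound uses the information projection of Csiszár [7] and Topsøe [20]. It is close in spirit to growth-optimal e-variables [12]. The main new statement is the matching lower bound. The convexity argument behind it is a relative of Birnbaum's theorem that Bayes acceptance regions in exponential families are convex [2].

## 3 Main results

### 3.1 Arbitrary alternatives

**Theorem 3.1** *Let $V\subset l^2$ be nonempty and let $a,b\ge0$.*

*(1) Upper bounds. If $a\le H_V(b)$, then $(e^{-a},e^{-b})$ is attainable for $V$.*

*(2) Lower bounds. If $a\ge H_V(b)$, then every test $\psi$ satisfies both*
$$e^a\alpha(\psi)+e^b\beta(\psi,V)\ \ge\ \frac1{16\,(2+\min(a,b))} \tag{3.1}$$
*and*
$$e^a\alpha(\psi)+e^b\beta(\psi,V)\ \ge\ e^b\,\Phi(-\sqrt{2b}). \tag{3.2}$$

The proof is in Sections 5.1 and 5.2.

The right-hand side of (3.2) is at least $(\sqrt{2\pi}(1+\sqrt{2b}))^{-1}$. So, for $a\ge H_V(b)$, the pair $(e^{-a}/M,\,e^{-b}/M)$ is not attainable when $M>32(2+\min(a,\sqrt b))$. If one of $a,b$ is bounded, this factor is a constant, however small the other error is.

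**Remark 3.1** The right-hand side of (3.2) is the best possible function of $b$. For a single signal of norm $\sqrt{2a}+\sqrt{2b}$ we have $H_V(b)=a$. The Neyman–Pearson test then makes the left-hand side equal to
$$e^a\Phi(-\sqrt{2a})+e^b\Phi(-\sqrt{2b}),$$
and the first term vanishes as $a\to\infty$.

**Remark 3.2** The constraint in (1.2) must be imposed on each component. Imposing it on average would give a convex function of $b$, as does any Legendre transform of Rényi divergences. The true boundary need not be convex; see Remark 5.1.

### 3.2 Log-concave models

Most of the proof uses only the following condition.

**(L)** *The probability measures $P_0$ and $P_v$, $v\in V$, are defined on an open convex set $D\subset\mathbb R^d$. For each $v\in V$, the measure $P_v$ has a log-concave Lebesgue density, $dP_v/dP_0=e^{\ell_v}$ with a convex function $\ell_v:D\to\mathbb R$, and $E_ve^{\varepsilon\ell_v}<\infty$ for some $\varepsilon=\varepsilon(v)>0$.*

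**Theorem 3.2** *Under (L), statement (1) of Theorem 3.1 holds, and (3.1) holds whenever $a\ge H_V(b)$.*

The proof is in Sections 5.1 and 5.2.

Condition (L) holds in every natural exponential family with log-concave densities. Examples are independent exponential observations with unknown scales, and a $p\times p$ Wishart matrix with at least $p+1$ degrees of freedom. It also holds when $\mathcal N(0,I)$ is tested against any set of laws $\mathcal N(v,I+\Gamma)$ with $\Gamma$ nonnegative definite. This covers the detection of random Gaussian signals.

Some condition is needed. On a two-point space take $P_0=(1-\varepsilon,\varepsilon)$ and $P_1=(\varepsilon,1-\varepsilon)$. The uniform $Q$ shows that $H_V(a)\le a$ for $a=-\frac12\log(4\varepsilon(1-\varepsilon))$. Yet both errors can equal $\varepsilon$, which is of order $e^{-2a}$.

From here on we return to model (1.1).

### 3.3 Homogeneous alternatives

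For the orbit of a group, Chernoff's bound is always sharp in the exponent.

**Corollary 3.1** *Let $V$ be the orbit of a nonzero vector under a compact group of orthogonal maps of $\mathbb R^d$. Let $\pi$ be the invariant prior on $V$, and put*
$$L=\int\frac{dP_v}{dP_0}\,\pi(dv),\qquad C=-\min_{0\le s\le1}\log E_0L^s.$$
*Then*
$$\Phi(-\sqrt{2C})\ \le\ \inf_\psi\big(\alpha(\psi)+\beta(\psi,V)\big)\ \le\ e^{-C}.$$

The proof is in Section 5.3. The corollary applies to the $k$-sets, matchings, stars and cliques of [1], and to rank-one matrices or tensors of a given norm.

### 3.4 Sharp asymptotics of the critical amplitude

Assume that, for a fixed $\kappa<1$,
$$\alpha\le\kappa,\qquad\beta\le\kappa,\qquad\alpha\beta\to0. \tag{3.3}$$
No relation between $\alpha$ and $\beta$ is required. Put
$$\Lambda(V,a,b)=\inf\{\lambda>0:H_{\lambda V}(b)\ge a\}.$$

**Theorem 3.3** *Under (3.3) the following hold uniformly over all nonempty $V\subset l^2$.*

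*(1) $\lambda(V,\alpha,\beta)\le\Lambda(V,a,b)\le(1+o(1))\,\lambda(V,\alpha,\beta)$.*

*(2) $\lambda(V,\beta,\alpha)\le(\sqrt2+o(1))\,\lambda(V,\alpha,\beta)$. The constant $\sqrt2$ cannot be reduced.*

The proof is in Section 5.4.

Statement (2) answers the question of [16] for Gaussian signal detection. Interchanging the two errors cannot change the order of the observation time, but it can double that time.

### 3.5 Ellipsoids

For arbitrary sequences $p_i,q_i\ge0$ let
$$V(\rho)=\Big\{v\in l^2:\ \sum_ip_iv_i^2\ge\rho^2,\ \ \sum_iq_iv_i^2\le1\Big\}.$$
This includes (2.1) for all $\sigma>0$, as well as analytic classes and ill-posed inverse problems in sequence form. Let $\rho^*(\alpha,\beta)$ be the infimum of those $\rho$ for which $V(\rho)$ is empty or $(\alpha,\beta)$ is attainable for $V(\rho)$.

For $u\ge0$ and $y>0$ define
$$g(y)=\tfrac12(y-1-\log y),\qquad J(u,y)=g(d)+\tfrac12(1-d)^2u, \tag{3.4}$$
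where $d$ is the positive root of $d+d^2u=y$. Consider the following extreme problem over finite sequences $(u_i,y_i)$:
$$r^2(a,b)=\sup\sum_ip_iu_i\quad\text{subject to}\quad\sum_iq_iu_i\le1,\quad\sum_ig(y_i)\le a,\quad\sum_iJ(u_i,y_i)\le b. \tag{3.5}$$

**Theorem 3.4** *For all $\alpha,\beta\in(0,1)$ one has $\rho^*(\alpha,\beta)\le r(a,b)$. Under (3.3), uniformly over all sequences $p_i,q_i\ge 0$,*
$$\rho^*(\alpha,\beta)\ge(1-o(1))\,r(a,b).$$

The proof is in Section 5.5.

For $b=0$ the last constraint forces $y_i=1+u_i$, and $\sum_i g(y_i)$ becomes (2.2). For the sets (2.1), the theorem includes the critical zone $a+b\asymp R^{2/(2\sigma+1)}$. It gives the exact separation constant; for fixed $\beta$ it does not replace the finer asymptotics of [15]. Section 4.2 describes solutions of (3.5) and the corresponding weighted $\chi^2$-tests.

### 3.6 Sequential setting

Real-time detection is the motivation for small $\alpha$ given in [15]. Suppose that we observe $X(t)=tv+B(t)$, $t\ge0$, where the coordinates of $B$ are independent Wiener processes. Observing up to time $t$ is equivalent to (1.1) with signal $\sqrt t\,v$.

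A *sequential $(\alpha,\beta)$-test* is a stopping time $\tau$ together with a decision made at $\tau$. It must reject $H_0$ with probability at most $\alpha$ under $H_0$, and accept $H_0$ with probability at most $\beta$ under each $v\in V$.

**Theorem 3.5** *Let $\alpha\to0$ and $\beta\to0$. Suppose that $t_1=\Lambda^2(V,a,\log2)$ and $t_0=\Lambda^2(V,\log2,b)$ are finite. The following hold uniformly over such $V$.*

*(1) Lower bounds. Every sequential $(\alpha,\beta)$-test satisfies*
$$\sup_{v\in V}E_v\tau\ge(1-o(1))\,t_1,\qquad E_0\tau\ge(1-o(1))\,t_0.$$

*(2) Upper bounds. There is a sequential $(\alpha,\beta)$-test with both*
$$\sup_{v\in V}E_v\tau\le(1+o(1))\,t_1,\qquad E_0\tau\le(1+o(1))\,t_0.$$

The proof is in Section 5.6.

## 4 Some properties of extreme problems

### 4.1 Extreme problem (1.2)

We work under (1.1) or under (L), and repeatedly use the entropy inequality
$$E_Q\varphi\le K(Q,P)+\log E_Pe^{\varphi}. \tag{4.1}$$
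Taking $P=P_v$ and $\varphi=\varepsilon\log(dP_v/dP_0)$ shows that $K(Q,P_v)<\infty$ implies $K(Q,P_0)<\infty$.

We also use the projection theorem [7], [20]. Let $\mathcal C$ be a convex set of probability measures with $H=\inf_{Q\in\mathcal C}K(Q,P_0)<\infty$. Then there is a probability measure $Q^*\ll P_0$ such that
$$K(Q,P_0)\ge K(Q,Q^*)+H\qquad\text{for all }Q\in\mathcal C. \tag{4.2}$$
In particular, if the infimum is attained, it is attained at $Q^*$. We take $\mathcal C$ to be the set of mixtures in (1.2) and put $f=\log(dQ^*/dP_0)$.

**Proposition 4.1**

*(1) If $v\in V$ and $K(Q,P_v)\le b$, then $f$ is $Q$-integrable and $E_Qf\ge H_V(b)$.*

*(2) Let $Q=\int Q_v\,\pi(dv)$, where $\pi$ is any prior on $V$ and the kernel satisfies $K(Q_v,P_v)\le b$. Then $K(Q,P_0)\ge H_V(b)$.*

**Proof.** In (1), both divergences in (4.2) are finite, and their difference is $E_Qf$.

In (2) we may assume $K(Q,P_0)<\infty$. Since $E_0e^f=1$, inequality (4.1) gives $E_Qf_+<\infty$ and $E_Qf\le K(Q,P_0)$. By (1) and Fubini's theorem, $E_Qf\ge H_V(b)$. $\square$

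Taking $Q=P_v$ in (1) shows that $f$ is finite almost everywhere. The next statement describes the extreme measures.

**Proposition 4.2** *Assume (L), with finitely many alternatives $P_j=e^{\ell_j}P_0$.*

*(1) The infimum in (1.2) is attained, and $H_V$ is continuous on $[0,\infty)$.*

*(2) Let $b>0$ and $a=H_V(b)>0$. Let $Q^*=\sum_j\pi_jQ_j$ be extreme, with the indices of zero weight omitted. Then there are a convex function $W:D\to\mathbb R$ and numbers $\theta_j>0$ such that*
$$\frac{dQ^*}{dP_0}=e^{a+W},\qquad\frac{dQ_j}{dP_j}=e^{b-\theta_jW},\qquad E_{Q_j}W=0. \tag{4.3}$$

**Proof.** (1) The balls $\{Q:K(Q,P_j)\le b\}$ are convex, so one component for each $j$ suffices. They are weakly compact, and $K$ is lower semicontinuous. Hence the infimum is attained and the nonincreasing function $H_V$ is right-continuous.

Replacing $Q_j$ by $(1-\varepsilon)Q_j+\varepsilon P_j$ gives
$$H_V((1-\varepsilon)b)\le H_V(b)+\varepsilon\max_jK(P_j,P_0).$$
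So $H_V$ is also left-continuous.

(2) Put $W=f-a$. By Proposition 4.1, each $E_{Q_j}W$ is nonnegative. Their average is $K(Q^*,P_0)-a=0$, so they all vanish.

Fix $j$ and let
$$h(c)=\inf\{E_QW:K(Q,P_j)\le c\},\qquad c\ge0.$$
These expectations are defined in $[-\infty,\infty)$ by (4.1). The function $h$ is convex and nonincreasing, with $h(0)<\infty$ and $h(b)=0$. Since $b>0$, it is finite everywhere and has a subgradient $-\eta\le0$ at $b$. Thus
$$E_QW+\eta\,\big(K(Q,P_j)-b\big)\ge0\qquad\text{whenever }K(Q,P_j)<\infty. \tag{4.4}$$
Because $E_0e^W=e^{-a}<1$, the event $\{W<0\}$ has positive probability. Taking $Q=P_j(\cdot\mid W<0)$ in (4.4) shows that $\eta>0$. Put $\theta_j=1/\eta$.

Now apply (4.4) to the measure proportional to $\mathbf 1_{\{|W|\le n\}}e^{-\theta_jW}P_j$ and let $n\to\infty$. This gives $E_{P_j}e^{-\theta_jW}\le e^{-b}$. So $\tilde Q=e^{b-\theta_jW}P_j$ has mass at most one, while
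$$E_{Q_j}\log\frac{dQ_j}{d\tilde Q}=K(Q_j,P_j)-b+\theta_jE_{Q_j}W\le0.$$
By the equality case of Jensen's inequality, $Q_j=\tilde Q$. This proves (4.3).

It remains to show that $W$ has a convex version. Substituting (4.3) into $Q^*=\sum_j\pi_jQ_j$ gives $G(x,W(x))=1$ for $P_0$-almost all $x$, where
$$G(x,w)=\sum_j\pi_j\exp\big(\ell_j(x)+b-a-(1+\theta_j)w\big). \tag{4.5}$$
For every $x\in D$, the function $G(x,\cdot)$ decreases strictly from $\infty$ to $0$. So the equation defines a version of $W$ on all of $D$. Its epigraph is $\{G\le1\}$, which is convex because $G$ is jointly convex. $\square$

**Remark 4.1** By (4.5), $f\ge a$ if and only if $\sum_j\pi_je^{\ell_j}\ge e^{a-b}$. In this setting the test of Section 5.1 is therefore a Bayes test for the prior $\pi$.

### 4.2 Extreme problem (3.5)

For $w>-1$ put
$$\Psi(w;u,y)=\frac12\Big(\frac{wu}{1+w}+\log(1+w)-wy\Big).$$
Gaussian integration and differentiation in $w$ give
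$$\Psi(w;v_i^2,y)=-\log E_ve^{-w(X_i^2-y)/2},\qquad J(u,y)=\max_{w>-1}\Psi(w;u,y). \tag{4.6}$$
The maximum is attained at $w=1/d-1$, with $d$ as in (3.4). Since $\Psi$ is affine in $(u,y)$, the function $J$ is jointly convex. Also $J(0,y)=g(y)$ and $J(0,1)=0$.

Take $s\in(0,1)$, $c_1>0$ and $c_2\ge0$ such that the numbers $\omega_i=(c_1p_i-c_2q_i)_+$ are less than one and only finitely many are nonzero. Set
$$d_i=1-(1-s)\omega_i,\qquad y_i=\frac{d_i}{1-\omega_i},\qquad u_i=\frac{\omega_i}{(1-\omega_i)\,d_i}. \tag{4.7}$$

**Proposition 4.3** *Suppose that the sequences (4.7) satisfy the three constraints in (3.5) with equality. Then $r^2(a,b)=\sum_ip_iu_i$, and the test that rejects when*
$$\sum_i\frac{\omega_i}{d_i}\,(X_i^2-y_i)>0 \tag{4.8}$$
*attains $(e^{-a},e^{-b})$ for $V(r(a,b))$.*

**Proof.** We have $d_i+d_i^2u_i=y_i$. The maximizer in (4.6) is $-s\omega_i/d_i$ at the point $(0,y_i)$, and $(1-s)\omega_i/d_i$ at the point $(u_i,y_i)$. Using these two values of $w$ at any other point $(\tilde u_i,\tilde y_i)$, we get
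$$\frac{g(\tilde y_i)-g(y_i)}s+\frac{J(\tilde u_i,\tilde y_i)-J(u_i,y_i)}{1-s}\ge\frac{\omega_i}2(\tilde u_i-u_i).$$
For feasible $(\tilde u,\tilde y)$ the left-hand sides have a nonpositive sum. Moreover, $\sum_iq_i\tilde u_i\le1$ implies
$$\sum_i\omega_i(\tilde u_i-u_i)\ge c_1\sum_ip_i(\tilde u_i-u_i). \tag{4.9}$$
Hence $u$ is extreme.

Apply the exponential Markov inequality with the same two choices of $w$. It bounds the type I error of (4.8) by $e^{-a}$, and the type II error at $v$ by
$$\exp\Big(-b-\frac{1-s}2\sum_i\omega_i(v_i^2-u_i)\Big).$$
By (4.9) with $\tilde u_i=v_i^2$, this is at most $e^{-b}$ on $V(r(a,b))$. $\square$

For the sets (2.1), $\omega_i$ has the form $z^2(1-(i/n)^{2\sigma})_+$. As $s\to1$, formulas (4.7) and (4.8) give the extreme sequence and the test weights of [15]. As $s\to0$, which corresponds to making the type II error small, the extreme sequence becomes $\omega_i/(1-\omega_i)^2$ instead of $\omega_i/(1-\omega_i)$.

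## 5 Proofs of Theorems

### 5.1 Proof of Theorems 3.1 and 3.2: upper bounds

Let $a\le H_V(b)$ and $\psi=\mathbf 1_{\{f\ge a\}}$. Since $E_0e^f=1$, Markov's inequality gives $\alpha(\psi)\le e^{-a}$.

Suppose that $P_v(f<a)>e^{-b}$ for some $v\in V$. Then $Q=P_v(\cdot\mid f<a)$ has $K(Q,P_v)<b$ and $E_Qf<a\le H_V(b)$. This contradicts Proposition 4.1. $\square$

### 5.2 Proof of Theorems 3.1 and 3.2: lower bounds

By Prékopa's theorem [19], marginals and convolutions of log-concave functions are log-concave. In particular, a convex function of a vector with a log-concave density has a log-concave distribution function.

We also need a form of Grünbaum's inequality [11]. If an integrable variable $Y$ has a log-concave distribution function $F$, then
$$F(EY)\ge1/e. \tag{5.1}$$
Indeed, $F(Y)$ is stochastically at least uniform, so $\log F(EY)\ge E\log F(Y)\ge-1$.

**Lemma 5.1** *Let $P$ have a log-concave density, let $W$ be convex, and let $\theta>0$. Suppose that $Q=e^{b-\theta W}P$ is a probability measure with $E_QW=0$. Put*
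$$c=\log E_Qe^{-W},\qquad\gamma=E_Q\min(e^{-W},e^{\theta W}).$$
*Then $b,c\ge0$ and*
$$\gamma\ge\frac1{16\,(2+\min(c,b))}.$$

**Proof.** We have $E_Qe^{\theta W}=e^b$, so $b,c\ge0$ by Jensen's inequality. Put $m=E_QW_+=E_QW_-$ and $s=\theta/(1+\theta)$. Jensen's inequality also gives $m\le\log(1+e^c)$ and $\theta m\le\log(1+e^b)$. Since $s\le\min(1,\theta)$,
$$sm\le\min(c,b)+\log2. \tag{5.2}$$

We work under $Q$ and add two independent standard exponential variables $\zeta_1,\zeta_2$. Set
$$Z=W+\zeta_1/\theta,\qquad Y=W-\zeta_2,\qquad S=W+\zeta_1/\theta-\zeta_2.$$
With $F(z)=P(W\le z)$, the density of $Z$ is
$$\int_{w\le z}\theta e^{-\theta(z-w)}e^{b-\theta w}\,dF(w)=\theta e^{b-\theta z}F(z).$$
This is log-concave, so the density $\varphi$ of $S$ is log-concave too. The density of $\zeta_1/\theta-\zeta_2$ is $s\min(e^{-\theta z},e^z)$. Hence $\varphi$ is continuous and
$$\varphi(0)=s\gamma.$$

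We next bound the mass of $S$ on each side of zero. Since $E_QZ>0$, inequality (5.1) applied to $-Z$ gives $Q(Z>0)\ge1/e$. The measure $Q$ has a log-concave density, so (5.1) also gives $Q(Y\le0)\ge Q(W\le0)\ge1/e$. Further,
$$Q(S\le0<Z)=E_Q\big[e^{-Z}\mathbf 1_{\{Z>0\}}\big]=\varphi(0)\le\gamma,$$
$$Q(Y\le0<S)=E_Q\big[e^{\theta Y}\mathbf 1_{\{Y\le0\}}\big]=\varphi(0)/\theta\le\gamma.$$
So both $Q(S>0)$ and $Q(S\le0)$ are at least $1/e-\gamma$. We may assume $\gamma<1/e$.

By unimodality, $\varphi\le\varphi(0)$ on one of the two half-lines. If that half-line has mass $M$, its contribution to $E_Q|S|$ is at least $M^2/(2\varphi(0))$. On the other hand, $E_QS_+\le m+1/\theta$ and $E_QS_-\le m+1$. Therefore
$$e^{-2}-2\gamma/e\le M^2\le2s\gamma\,\big(m+\max(1,1/\theta)\big)\le2\gamma\,(sm+1).$$
With (5.2), this gives
$$\gamma^{-1}\le2e^2\big(1+e^{-1}+\log2+\min(c,b)\big)\le16\,(2+\min(c,b)).\qquad\square$$

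**Lemma 5.2** *If $P=\mathcal N(v,I)$ in Lemma 5.1, then $\gamma\ge e^b\Phi(-\sqrt{2b})$.*

**Proof.** By Ehrhard's inequality [8], the function $\Phi^{-1}(P(W\le t))$ is concave in $t$. Equivalently, under $P$ the variable $W$ has the law of $\phi(\xi_1)$ for some convex nondecreasing function $\phi$.

Let $\nu$ have density $e^{b-\theta\phi}$ with respect to $\mathcal N(0,1)$. It is a probability measure with $\int\phi\,d\nu=0$ and $K(\nu,\mathcal N(0,1))=b$. By (4.1) for linear functions, its mean is at least $-\sqrt{2b}$. Jensen's inequality now gives $\phi(-\sqrt{2b})\le0$. Hence
$$\gamma\ge E_Q\big[e^{\theta W}\mathbf 1_{\{W\le0\}}\big]=e^bP(W\le0)\ge e^b\Phi(-\sqrt{2b}).\qquad\square$$

We first prove the lower bounds in the setting of Proposition 4.2 (2). By (4.3), every test satisfies
$$\begin{aligned}e^a\alpha(\psi)+e^b\beta(\psi,V)&\ge\sum_j\pi_jE_{Q_j}\big[e^{-W}\psi+e^{\theta_jW}(1-\psi)\big]\\&\ge\sum_j\pi_jE_{Q_j}\min(e^{-W},e^{\theta_jW}).\end{aligned}$$
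Put $c_j=\log E_{Q_j}e^{-W}$. Then $\sum_j\pi_je^{c_j}=E_{Q^*}e^{-W}=e^a$, and so
$$\sum_j\pi_j\min(c_j,b)\le\min(a,b).$$
Lemma 5.1 and the convexity of $x\mapsto1/(2+x)$ give (3.1). In the Gaussian case, Lemma 5.2 gives (3.2).

Now let $V$ be arbitrary and $a\ge H_V(b)$. Take $a'>a$ and $b'>b$. By (1.2) there is a finite $U\subset V$ with $H_U(b')<a'$. In model (1.1), pass to the projection of $X$ onto the span of $U$. This statistic is sufficient, and the passage does not increase $H_U$. So in both theorems we may assume (L).

If $H_U(0)=0$, then $P_0$ is a mixture of alternatives. In that case $\alpha(\psi)+\beta(\psi,U)\ge1$, which is stronger than both bounds.

Otherwise, by continuity, there is $b_0\in(0,b']$ with $a_0=H_U(b_0)\in(0,a')$. The bounds hold for $(U,a_0,b_0)$ by the case already treated. Their left-hand sides are nondecreasing in $a$, in $b$ and in the alternative set. Their right-hand sides are nonincreasing in $a$ and $b$. Hence they hold for $(V,a',b')$. Letting $a'\downarrow a$ and $b'\downarrow b$ completes the proof. $\square$

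### 5.3 Proof of Corollary 3.1

The function $L$ is invariant. So its law is the same under every $P_v$, $v\in V$, and under the mixture $LP_0$. The test $\mathbf 1_{\{L>1\}}$ therefore has sum of errors $E_0\min(1,L)\le e^{-C}$.

The minimum defining $C$ is attained at some $s\in(0,1)$. Consequently the probability measure $Q=e^CL^sP_0$ satisfies $E_Q\log L=0$ and $K(Q,P_0)=C$. By invariance, each $Q_v=e^CL^{s-1}P_v$ is a probability measure with $K(Q_v,P_v)=C$, and $Q=\int Q_v\,\pi(dv)$.

Proposition 4.1 (2) gives $H_V(C)\le C$. Now apply (3.2) with $a=b=C$. $\square$

### 5.4 Proof of Theorem 3.3

We need to convert a small increase of the signal into smaller errors. Smoothing a test for this purpose is a known device; see [17], and [18] for a related use of Gaussian noise. The following form gives the sharp constant.

**Lemma 5.3** *Let $0<\kappa<1$ and define $k$ by $2\Phi(k)-1=\sqrt\kappa$. Let $x,y\ge0$, and suppose that $(\kappa e^{-x^2/2},\kappa e^{-y^2/2})$ is attainable for $V$. Suppose that $\lambda>1$, $\vartheta\in[0,1]$ and $x',y'\ge0$ satisfy*
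$$(x'+k-\vartheta x)_++(y'+k-\vartheta y)_+<\sqrt{\lambda^2-1}\,\Big(\sqrt{1-\vartheta^2}\,(x+y)-2k\Big). \tag{5.3}$$
*Then $(e^{-x'^2/2},e^{-y'^2/2})$ is attainable for $\lambda V$.*

**Proof.** We may take $V$ finite and the observation finite-dimensional. Let $\psi$ be the given test, and put $\mu=\sqrt{\lambda^2-1}$ and $\bar\vartheta=\sqrt{1-\vartheta^2}$. Define
$$h(z)=E\,\psi\big((z+\mu\xi)/\lambda\big),\qquad T=\mu\,\Phi^{-1}(h).$$
Then $0<h<1$ and $E_{\lambda v}h=E_v\psi$. The Neyman–Pearson lemma for $\mathcal N(z,\mu^2I)$ and $\mathcal N(z',\mu^2I)$ shows that $T$ is 1-Lipschitz.

For $t\ge0$ we have
$$\Phi(k-t)\ge P(|\xi_1+t|\le k)\ge\sqrt\kappa\,e^{-t^2/2}.$$
Together with Markov's inequality for $h$, this gives
$$P_0\big(T>\mu(k-\bar\vartheta x)\big)\le\frac{\kappa e^{-x^2/2}}{\Phi(k-\bar\vartheta x)}\le\sqrt\kappa\,e^{-\vartheta^2x^2/2}\le\Phi(k-\vartheta x).$$
The Gaussian isoperimetric inequality [4] states that the $t$-neighbourhood of a set of measure at least $\Phi(z)$ has measure at least $\Phi(z+t)$. It follows that
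$$P_0\big(T>\mu(k-\bar\vartheta x)+(x'+k-\vartheta x)_+\big)\le\Phi(-x').$$
The same argument for $1-h$ gives, for every $v\in V$,
$$P_{\lambda v}\big(T<\mu(\bar\vartheta y-k)-(y'+k-\vartheta y)_+\big)\le\Phi(-y').$$
By (5.3), the first threshold is below the second. The test that rejects when $T$ exceeds a value between them has the required errors. $\square$

**Lemma 5.4** *Assume (3.3) and fix $\lambda>1$. Let $0\le a'\le a+o(a+b)$ and $0\le b'\le b+o(a+b)$. Then eventually, for every $V$, attainability of $(\alpha,\beta)$ for $V$ implies attainability of $(e^{-a'},e^{-b'})$ for $\lambda V$.*

**Proof.** Apply Lemma 5.3 with
$$x=\sqrt{2\log(\kappa/\alpha)},\quad y=\sqrt{2\log(\kappa/\beta)},\quad x'=\sqrt{2a'},\quad y'=\sqrt{2b'},\quad\vartheta=1/\lambda.$$
Here $N=x+y\to\infty$. The left-hand side of (5.3) is at most $(1-1/\lambda)N+o(N)$. The right-hand side equals $(\lambda-1/\lambda)N+O(1)$. $\square$

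**Statement (1).** The first inequality is Theorem 3.1 (1). For the second, let $M=33(2+b)$. If $(\alpha/M,\beta/M)$ is attainable for $\lambda V$, then $H_{\lambda V}(b)>a$ by (3.1). Hence
$$\Lambda(V,a,b)\le\lambda(V,\alpha/M,\beta/M).$$
Since $\log M=o(a+b)$, Lemma 5.4 bounds the right-hand side by $(1+o(1))\lambda(V,\alpha,\beta)$.

**Statement (2).** Apply Lemma 5.3 with the same $x,y$, and with $\vartheta=0$, $x'=\sqrt{2b}$, $y'=\sqrt{2a}$. Condition (5.3) becomes $N+O(1)<\sqrt{\lambda^2-1}\,N$. This holds eventually for each fixed $\lambda>\sqrt2$.

To see that the constant is sharp, let $V_n$ consist of the first $n$ basis vectors, with $n\to\infty$. The test based on $\max_{i\le n}X_i$ gives
$$\lambda(V_n,\alpha,\beta)\le\sqrt{2(\log n+a)}+\sqrt{2b}. \tag{5.4}$$

Now let $\alpha\le1/2$, $a=O(\log n)$ and $b\asymp\log n$. Choose $w$ with $P_0(\max_iX_i\ge w)=3\alpha/2$, so that $w^2\sim2(\log n+a)$. On this event, the likelihood ratio of the uniform prior on $\lambda V_n$ is at least $n^{-1}e^{\lambda w-\lambda^2/2}$. Every test of level $\alpha$ therefore has
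$$\beta(\psi,\lambda V_n)\ge\frac\alpha{2n}\,e^{\lambda w-\lambda^2/2}=\exp\big(-(\lambda-w)^2/2+o(\log n)\big).$$
Taking $\lambda=w+(1-\varepsilon)\sqrt{2b}$ shows that (5.4) is an asymptotic equality in this range. In particular,
$$\lambda(V_n,1/2,1/n)\sim2\sqrt{2\log n},\qquad\lambda(V_n,1/n,1/2)\le(2+o(1))\sqrt{\log n}.\qquad\square$$

**Remark 5.1** Let $V$ be the union of $\frac52\sqrt{2\log n}\,V_n$ and one signal of norm $2\sqrt{2\log n}$. Combining two tests costs at most a factor 2 in $\alpha$. With $a$ and $b$ measured in units of $\log n$, the limiting boundary is therefore
$$\sqrt b=\min\Big(2-\sqrt a,\ \tfrac52-\sqrt{1+a}\Big),\qquad 0<a<4.$$
It has a concave corner at $a=9/16$.

### 5.5 Proof of Theorem 3.4

#### 5.5.1 Upper bounds

Let $\rho>r(a,b)$ with $V(\rho)$ nonempty. By Theorem 3.1 (1), it suffices to show that $H_{V(\rho)}(b)\ge a$.

Suppose that a mixture $Q=\sum_j\pi_jQ_j$ admitted in (1.2) has $K(Q,P_0)<a$. Put
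$$u_i=\sum_j\pi_jv_{j,i}^2,\qquad y_i=E_QX_i^2\in(0,\infty).$$
For any $n$ and any $w_1,\dots,w_n>-1$, apply (4.1) to $Q_j$, $P_{v_j}$ and the function $-\sum_{i\le n}w_i(X_i^2-y_i)/2$. Averaging over $j$ and using (4.6), we get $\sum_{i\le n}\Psi(w_i;u_i,y_i)\le b$. Hence $\sum_{i\le n}J(u_i,y_i)\le b$.

The same argument for $Q$ and $P_0$ gives $\sum_{i\le n}g(y_i)\le a$. Also $\sum_iq_iu_i\le1$. So every initial segment of $(u_i,y_i)$ is feasible in (3.5). But $\sum_ip_iu_i\ge\rho^2>r^2(a,b)$, a contradiction. $\square$

#### 5.5.2 Lower bounds

Fix $\varepsilon\in(0,1/2)$. Take any finite sequence that is feasible in (3.5) and has value $r_0^2>0$. Replace $(u_i,y_i)$ by $(1-\varepsilon)(u_i,y_i)+\varepsilon(0,1)$. By convexity, the new sequence satisfies
$$\sum p_iu_i=(1-\varepsilon)r_0^2,\quad\sum q_iu_i\le1-\varepsilon,\quad\sum g(y_i)\le(1-\varepsilon)a,\quad\sum J(u_i,y_i)\le(1-\varepsilon)b.$$
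Extend it by $(0,1)$, and let $d_i$ be as in (3.4).

Put $\delta=\varepsilon^3/12$. Let $I$ be the set of indices for which at least one of the following holds:
$$p_iu_i>\delta r_0^2,\qquad q_iu_i>\delta,\qquad(1-d_i)^2u_i/2>\delta b.$$
It has at most $3/\delta$ elements.

Define a prior $\pi$ by setting $v_i=\sqrt{u_i}$ for $i\in I$ and taking independent $v_i\sim\mathcal N(0,u_i)$ for $i\notin I$. Let $Q_v=\prod_i\mathcal N(d_iv_i,d_i)$. Then
$$K(Q_v,P_v)=\sum_i\big(g(d_i)+(1-d_i)^2v_i^2/2\big),$$
whose $\pi$-mean is $\sum_iJ(u_i,y_i)$.

The variances of $\sum p_iv_i^2$, $\sum q_iv_i^2$ and $K(Q_v,P_v)$ are at most $2\delta r_0^4$, $2\delta$ and $2\delta b^2$ respectively. Put $r_1=r_0\sqrt{1-2\varepsilon}$. By Chebyshev's inequality, the event
$$A=\{v\in V(r_1),\ K(Q_v,P_v)\le b\}$$
has $\pi(A)\ge1-6\delta/\varepsilon^2=1-\varepsilon/2$.

The mixture $Q=\int Q_v\,\pi(dv)$ is a Gaussian product measure, and
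$$K(Q,P_0)=\sum_ig(y_i)+\frac12\sum_{i\in I}\log(1+d_iu_i).$$
We have $d_i^2u_i\le y_i\le4a+2$ and $(1-d_i)^2u_i\le2b$. Hence $d_iu_i=O(a+b)$, and the last sum is $O(\delta^{-1}\log(a+b))$.

Let $Q_A$ and $Q_{A^c}$ be the mixtures over $\pi(\cdot\mid A)$ and $\pi(\cdot\mid A^c)$. The weighted mean of their divergences from $P_0$ exceeds $K(Q,P_0)$ by the mutual information between $X$ and $\mathbf 1_A$, which is at most $\log2$. So
$$\pi(A)\,K(Q_A,P_0)\le K(Q,P_0)+\log2.$$
Proposition 4.1 (2) now gives
$$H_{V(r_1)}(b)\le a':=a+C_\varepsilon\log(a+b),$$
where $C_\varepsilon$ depends only on $\varepsilon$.

By (3.1), the pair $(e^{-a'}/M,e^{-b}/M)$ with $M=33(2+b)$ is not attainable for $V(r_1)$. Note that
$$V(r_1)\subset(1+\varepsilon)\,V\big(r_1/(1+\varepsilon)\big).$$
By Lemma 5.4, the pair $(\alpha,\beta)$ is thus not attainable for $V(r_1/(1+\varepsilon))$, once $a+b$ exceeds a constant depending only on $\varepsilon$ and $\kappa$. Taking the supremum over $r_0$, we obtain
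$$\rho^*(\alpha,\beta)\ge\frac{\sqrt{1-2\varepsilon}}{1+\varepsilon}\;r(a,b).\qquad\square$$

### 5.6 Proof of Theorem 3.5

By Theorem 3.3 (1) we may replace $t_1$ by $\lambda^2(V,\alpha,1/2)$ and $t_0$ by $\lambda^2(V,1/2,\beta)$. Fix $\varepsilon\in(0,1/2)$.

#### 5.6.1 Lower bounds

Suppose that $\sup_vE_v\tau\le(1-\varepsilon)^2t_1$, and put $t=(1-\varepsilon)t_1$. Consider the fixed-time test that rejects if the sequential test has rejected by time $t$. It has level $\alpha$. By Markov's inequality its type II error is at most $1-\varepsilon+\beta$, which is eventually at most $1-\varepsilon/2$.

Lemma 5.4 with $\kappa=1-\varepsilon/2$ then gives $t_1\le(1+o(1))t$, a contradiction.

The bound for $E_0\tau$ follows in the same way, from the test that accepts only if the sequential test has accepted by time $(1-\varepsilon)t_0$. $\square$

#### 5.6.2 Upper bounds

By Lemma 5.4, there is eventually a test at time $s_1=(1+\varepsilon)t_1$ with errors at most $(\alpha/2,\varepsilon)$. For $j\ge2$, apply Lemma 5.3 to it with
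$$\kappa=1/2,\quad x=\sqrt{2a},\quad y=0,\quad\vartheta=0,\quad x'=y'=\sqrt{2ja},\quad\lambda^2=6j.$$
For large $a$, condition (5.3) holds for all $j\ge2$ at once. So at time $s_j=6js_1$ there is a test with both errors at most $\alpha^j$.

Let $\tau_1$ be the first $s_j$ at which the corresponding test rejects. For small $\alpha$,
$$P_0(\tau_1<\infty)\le\alpha/2+\sum_{j\ge2}\alpha^j\le\alpha.$$
For every $v\in V$,
$$E_v\tau_1\le s_1+\varepsilon s_2+6s_1\sum_{j\ge2}\alpha^j=(1+12\varepsilon+o(1))\,s_1.$$

Lemmas 5.3 and 5.4 are symmetric in the two errors. So the same construction gives an acceptance time $\tau_0$ with
$$\sup_{v\in V}P_v(\tau_0<\infty)\le\beta,\qquad E_0\tau_0\le(1+12\varepsilon+o(1))(1+\varepsilon)\,t_0.$$
Stop at $\min(\tau_0,\tau_1)$, and reject if $\tau_1\le\tau_0$. This is a sequential $(\alpha,\beta)$-test. Letting $\varepsilon\to0$ slowly enough completes the proof. $\square$

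## References

[1] Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. On combinatorial testing problems. Ann. Statist., v. 38 (2010), 3063–3092.

[2] Birnbaum, A. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. Ann. Math. Statist., v. 26 (1955), 21–36.

[3] Blahut, R.E. Hypothesis testing and information theory. IEEE Trans. Inform. Theory, v. 20 (1974), 405–417.

[4] Borell, C. The Brunn–Minkowski inequality in Gauss space. Invent. Math., v. 30 (1975), 207–216.

[5] Burnashev, M.V. On the minimax detection of an inaccurately known signal in a white Gaussian noise background. Theory Probab. Appl., v. 24 (1979), 107–119.

[6] Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist., v. 23 (1952), 493–507.

[7] Csiszár, I. I-divergence geometry of probability distributions and minimization problems. Ann. Probab., v. 3 (1975), 146–158.

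[8] Ehrhard, A. Symétrisation dans l'espace de Gauss. Math. Scand., v. 53 (1983), 281–301.

[9] Ermakov, M.S. Minimax detection of a signal in a Gaussian white noise. Theory Probab. Appl., v. 35 (1990), 667–679.

[10] Ermakov, M.S. Testing nonparametric hypotheses for small type I and type II error probabilities. Problems Inform. Transmission, v. 44 (2008), 119–137.

[11] Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., v. 10 (1960), 1257–1261.

[12] Grünwald, P., de Heide, R. and Koolen, W. Safe testing. J. Roy. Statist. Soc. B, v. 86 (2024), 1091–1128.

[13] Hoeffding, W. Asymptotically optimal tests for multinomial distributions. Ann. Math. Statist., v. 36 (1965), 369–401.

[14] Ingster, Yu.I. and Suslina, I.A. Nonparametric Goodness-of-Fit Testing under Gaussian Models. Lecture Notes in Statistics, v. 169, Springer, New York, 2003.

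[15] Ingster, Yu.I. and Suslina, I.A. Minimax nonparametric hypothesis testing for small type I errors. WIAS Preprint No. 867, Berlin, 2003.

[16] Kim, I. High-confidence minimax testing with prescribed errors. arXiv:2606.31593 (2026).

[17] Liu, J., van Handel, R. and Verdú, S. Second-order converses via reverse hypercontractivity. Math. Stat. Learn., v. 2 (2019), 103–163.

[18] Nagda, A. and Wein, A.S. From weak to strong testing in Gaussian models. arXiv:2609.36050 (2026).

[19] Prékopa, A. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), v. 34 (1973), 335–343.

[20] Topsøe, F. Information-theoretical optimization techniques. Kybernetika, v. 15 (1979), 8–27.
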